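\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rr}{{\rm r}}
\newcommand{\eps}{\varepsilon}

\title{A reflection law for the secondary Lanczos process,\\ restarted CG and $2$-norm error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frommer, Kahl, Lippert and Rittich bound the error of Lanczos approximations by means of a secondary Lanczos process, started at the Lanczos vector $v_{m+1}$. Its first $k$ steps are determined by the $k$ primary steps on either side of $v_{m+1}$. We ask which side governs its behavior. We work in exact arithmetic and show that, unless eigenvalue gaps or components of the starting vector are very small, it is the earlier side, read backwards. In particular, let $\eps_j$ be the energy norm errors of the conjugate gradient method. If the method is restarted at step $m$, its error $k\le m$ steps later lies between $\eps_m^2/\eps_{m-k}$ and $2\Gamma_A\,\eps_m^2/\eps_{m-k}$. The factor $\Gamma_A$ does not depend on $m$ or $k$, is linear in the reciprocal gaps and components, and is best possible up to an absolute constant. We prove related laws for the Lanczos coefficients and the Ritz values, and we cover $k>m$ for Gaussian right hand sides. As a consequence, for rational functions with positive residues and nonpositive poles, the accuracy of the error bounds with $k\le m$ steps of look-ahead is determined, up to explicit factors, by the convergence in the $k$ \emph{preceding} steps.
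\end{abstract}

\section{Introduction}
This paper is about what the Lanczos process does when it is started afresh from one of its own vectors. The question is easiest to explain for a linear system $Ax=b$ with a hermitian positive definite (hpd) matrix $A$ of order $n$ and solution $x_*$. Let $x_j$ be the iterates of the conjugate gradient (CG) method \cite{HS} with $x_0=0$, and put
\[
\eps_j=\|x_*-x_j\|_A .
\]
The residual of $x_m$ is a multiple of the vector $v_{m+1}$ of the underlying, \emph{primary} Lanczos process. Frommer, Kahl, Lippert and Rittich \cite{FKLR} use $k$ steps of a \emph{secondary} Lanczos process, started at $v_{m+1}$, to obtain lower and upper bounds for $\|x_*-x_m\|_2$, and likewise for rational matrix functions. The same process is at work if CG is restarted at $x_m$. We write $\eps_{m,k}$ for the $A$-norm of the error $k$ steps after such a restart.

The restart recovery theorem of \cite{FKLR} computes $k$ secondary steps from rows $m+1-k$ to $m+1+k$ of the primary tridiagonal matrix. It treats the rows before and after row $m+1$ symmetrically. \emph{Which of the two halves decides how the secondary process behaves?} This matters when convergence is superlinear, because the halves then describe different rates. Since the error bounds wait for $k$ further iterations, one might expect the secondary process to continue the primary one. Since a restart discards the Krylov subspace, one might also expect it to repeat the primary process from its beginning.

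Our answer is that it retraces the most recent steps in reverse order. For every hpd system and all $1\le k\le m$ with $\eps_m\neq0$ we prove
\begin{equation}\label{law}
\frac{\eps_m}{\eps_{m-k}}\;\le\;\frac{\eps_{m,k}}{\eps_m}\;\le\;2\Gamma_A\cdot\frac{\eps_m}{\eps_{m-k}} .
\end{equation}
Thus, in a logarithmic plot, the convergence curve after the restart is within $\log(2\Gamma_A)$ of the earlier curve reflected through the restart point. The factor $\Gamma_A$ is defined in \eqref{Gamma}. It is polynomial in $n$ if the relative eigenvalue gaps and the normalized eigencomponents of $A^{-1/2}b$ are at least inverse polynomial. In contrast, both expectations above can be wrong by factors exponential in $n$, already for equidistant eigenvalues.

Section~\ref{sec:lanczos} contains the estimate behind \eqref{law}. In section~\ref{sec:ritz} we apply it to the secondary Lanczos coefficients and Ritz values of any hermitian matrix. Section~\ref{sec:cg} proves \eqref{law}, determines the curve beyond $k=m$ for Gaussian $b$, and removes the dependence on gaps and components under a monotonicity condition on the primary coefficients. Section~\ref{sec:bounds} determines the accuracy of the error bounds of \cite{FKLR} up to explicit factors. Earlier work is discussed in section~\ref{sec:comparison}, and section~\ref{sec:examples} gives examples. We assume exact arithmetic throughout.

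\section{Primary and secondary Lanczos process}\label{sec:lanczos}
Let $A$ be hermitian. All vectors of interest lie in the span of the nonzero projections of $b$ onto the eigenspaces of $A$. Taking these projections, normalized, as a basis, we may assume that
\[
A={\rm diag}(\lambda_1,\ldots,\lambda_n),\quad \lambda_1<\cdots<\lambda_n,\quad b\in\mathbb{R}^n,\quad b_i\ne0\mbox{ for all } i .
\]
We take $n\ge2$ and write $\|\cdot\|$ for the $2$-norm and $e_j$ for canonical unit vectors. Put $D=\lambda_n-\lambda_1$, $\delta_i=\min_{j\ne i}|\lambda_i-\lambda_j|$ and $\delta=\min_i\delta_i$. For a vector $c$ without zero components let
\begin{equation}\label{Gamma}
\Gamma(c)=\max_i\frac{D}{\delta_i}\cdot\frac{\|c\|}{|c_i|},\qquad\mbox{and put}\quad \Gamma=\Gamma(b),\quad\Gamma_A=\Gamma(A^{-1/2}b).
\end{equation}
We use $\Gamma_A$ and $\kappa=\lambda_n/\lambda_1$ only if $A$ is hpd. Note that $\Gamma_A\le\sqrt\kappa\,\Gamma$ and $\Gamma(c)\ge D/\delta\ge n-1$.

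The primary process starts with $v_1=b/\|b\|$. It yields orthonormal bases $V_j=[v_1|\ldots|v_j]$ of the Krylov subspaces $K_j(A,b)$ with
\[
AV_j=V_jT_j+\beta_jv_{j+1}e_j^T .
\]
Here $T_j$ is tridiagonal with diagonal $\alpha_1,\ldots,\alpha_j$ and off-diagonal $\beta_1,\ldots,\beta_{j-1}$. We have $0<\beta_j\le D/2$ for $j<n$, and $\beta_n=0$.

From now on we fix $m$ with $1\le m\le n-1$. A superscript $\rr$ marks the quantities of the secondary process, which starts with $v_1^{\rr}=v_{m+1}$. With $\chi^{\rr}(t)=\det(tI-T_k^{\rr})$ we have the standard relations (see \cite{GM})
\begin{equation}\label{monic}
\chi^{\rr}(A)v_{m+1}=B_k^{\rr}v_{k+1}^{\rr},\qquad
B_k^{\rr}:=\beta_1^{\rr}\cdots\beta_k^{\rr}=\min\{\|\phi(A)v_{m+1}\|:\phi\mbox{ monic of degree }k\}.
\end{equation}

We write $\phi[x,t]=(\phi(x)-\phi(t))/(x-t)$ for divided differences, with $\phi[t,t]=\phi'(t)$. The first lemma describes how the secondary Krylov subspaces spread to both sides of $v_{m+1}$. Let $V_+=[v_{m+2}|\ldots|v_n]$ and $T_+=V_+^TAV_+$; terms containing them are absent if $m=n-1$.

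\begin{lemma}\label{lem:split}
For a polynomial $\phi$ put $\widetilde\phi(t)=v_{m+1}^T\phi[A,t]v_{m+1}$. Then
\[
V_m^T\phi(A)v_{m+1}=\beta_m\widetilde\phi(T_m)e_m,\qquad
V_+^T\phi(A)v_{m+1}=\beta_{m+1}\widetilde\phi(T_+)e_1 .
\]
The map $\phi\mapsto\widetilde\phi$ takes the monic polynomials of degree $k\ge1$ onto those of degree $k-1$.
\end{lemma}
\begin{proof}
From $V_m^TA=T_mV_m^T+\beta_me_mv_{m+1}^T$ we get by induction
\[
V_m^TA^jv_{m+1}=\beta_m\sum_{i=0}^{j-1}(v_{m+1}^TA^iv_{m+1})\,T_m^{j-1-i}e_m ,
\]
which is the first identity for $\phi(t)=t^j$. The second follows in the same way from $V_+^TA=T_+V_+^T+\beta_{m+1}e_1v_{m+1}^T$. Finally, the map is linear and sends each $t^j$, $j\geq1$, to a monic polynomial of degree $j-1$.
\end{proof}

The next lemma is our main tool. It produces polynomials which are small on a Lanczos vector or on a CG error.

\begin{lemma}\label{lem:key}
Let $M=I$ or $M=A$, and let $P$ be a real polynomial of degree at most $m$. Assume that $c\in\mathbb{R}^n$ and $w=P(A)c$ are unit vectors, that $c$ has no zero component, and that $w\perp MK_m(A,c)$. Then for every real $y\perp w$ the polynomial $q(t)=y^TMP[A,t]c$ satisfies
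\[
\|q(A)w\|\le\sqrt2\;\frac{\|M\|}{D}\;\Gamma(c)\,\|y\| .
\]
\end{lemma}
\begin{proof}
Fix $i$. Since $P[A,\lambda_i]c\in K_m(A,c)$, the vector $MP[A,\lambda_i]c$ is orthogonal to $w$. Hence
\[
w_i\,q(\lambda_i)=(w_iy-y_iw)^TMP[A,\lambda_i]c .
\]
The $i$-th component of $w_iy-y_iw$ is zero, so the term containing $P'(\lambda_i)$ drops out. For $j\ne i$, the $j$-th component of $P[A,\lambda_i]c$ is
\[
\frac{c_iw_j-w_ic_j}{c_i(\lambda_j-\lambda_i)} .
\]
We have $\|c_iw-w_ic\|\le\|wc^T-cw^T\|=\sin\angle(c,w)\le1$. The Cauchy--Schwarz inequality thus gives
\[
|w_i\,q(\lambda_i)|^2\le\frac{\|M\|^2}{\delta_i^2c_i^2}\,\|w_iy-y_iw\|^2\le\frac{\|M\|^2\,\Gamma(c)^2}{D^2}\,\bigl(w_i^2\|y\|^2+y_i^2\bigr).
\]
Summing over $i$ proves the lemma.
\end{proof}

\section{Reflection of Lanczos coefficients and Ritz values}\label{sec:ritz}
In this section $A$ may be indefinite. For $1\le k\le m$ let $W_k$ be the trailing $k\times k$ diagonal block of $T_m$, and put
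\[
\chi(t)=\det(tI-W_k),\qquad B_k=\beta_m\beta_{m-1}\cdots\beta_{m-k+1}.
\]
These quantities belong to the $k$ steps before the restart. We first show that $\chi$ nearly solves the minimization problem \eqref{monic}.

\begin{theorem}\label{thm:beta}
Let $1\le k\le m$. Then $\beta_1^{\rr},\ldots,\beta_k^{\rr}$ are nonzero, $v_{m+1-k}^Tv_{k+1}^{\rr}=B_k/B_k^{\rr}$, and
\[
B_k\;\le\;B_k^{\rr}\;\le\;\|\chi(A)v_{m+1}\|\;\le\;\Gamma B_k .
\]
\end{theorem}
\begin{proof}
Since $T_n$ is tridiagonal, $v_{m+1-k}^T\phi(A)v_{m+1}=B_k$ for every monic $\phi$ of degree $k$. With \eqref{monic} this gives everything except the last inequality.

We have $v_{m+1}=P(A)v_1$ with $P(t)=\det(tI-T_m)/(\beta_1\cdots\beta_m)$. If $k=m$, then $\chi=B_kP$, and $|P(\lambda_i)|\le\|b\|/|b_i|\le\Gamma$ for all $i$. Otherwise put $j=m-k\ge1$. As $P[\cdot,t]$ has degree $m-1$ and $P(T_m)=0$, we have
\[
P[A,t]v_1=V_mP[T_m,t]e_1=P(t)\,V_m(tI-T_m)^{-1}e_1 .
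\]
By Cramer's rule, $e_j^T(tI-T_m)^{-1}e_1=\beta_1\cdots\beta_{j-1}\chi(t)/\det(tI-T_m)$. Therefore $v_j^TP[A,t]v_1=\chi(t)/(\beta_jB_k)$. Lemma~\ref{lem:key} with $M=I$, $c=v_1$ and $y=v_j$ yields $\|\chi(A)v_{m+1}\|\le\sqrt2\,(\beta_j/D)\,\Gamma B_k\le\Gamma B_k$.
\end{proof}

Next we compare the secondary Ritz values with the eigenvalues of $W_k$. Let $N(J,x)$ be the number of eigenvalues of $J$ in $(-\infty,x]$.

\begin{theorem}\label{thm:ritz}
For $1\le k\le m$ and all real $x$,
\[
|N(T_k^{\rr},x)-N(W_k,x)|\le11+18\log^2(2\Gamma).
\]
\end{theorem}
\begin{proof}
Let $z=x+{\rm i}y$ with $y>0$. We first show that
\begin{equation}\label{ratio}
\bigl|\log|\chi(z)/\chi^{\rr}(z)|\bigr|\le3\log\Bigl(1+\frac{\Gamma D}{2y}\Bigr).
\end{equation}
Let $J$ be the tridiagonal matrix from $j$ Lanczos steps for a symmetric matrix $S$ and a unit vector $v$. Let $\varpi$ be the product of its $j-1$ subdiagonal entries, and let $\phi$ be monic of degree $j$. The $(j,1)$ entries of $\phi[J,z]$ and $(zI-J)^{-1}$ are $\varpi$ and $\varpi/\det(zI-J)$. Moreover, $\phi(J)e_1$ holds the coordinates of the orthogonal projection of $\phi(S)v$ onto $K_j(S,v)$. Hence
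\begin{equation}\label{aux}
\Bigl|\frac{\phi(z)}{\det(zI-J)}\Bigr|=\Bigl|1+\frac{e_j^T(zI-J)^{-1}\phi(J)e_1}{\varpi}\Bigr|\le1+\frac{\|\phi(S)v\|}{\varpi y}.
\end{equation}
Take $J=T_k^{\rr}$ and $\phi=\chi$. Theorem~\ref{thm:beta} gives $\|\chi(A)v_{m+1}\|\le\Gamma B_k^{\rr}=\Gamma\varpi\beta_k^{\rr}$, so $|\chi/\chi^{\rr}|\le1+\Gamma D/(2y)$.

For the reverse estimate let $\psi=\widetilde{\chi^{\rr}}$ in the notation of Lemma~\ref{lem:split}. Let $\widehat\chi$ be the characteristic polynomial of $W_{k-1}$, with $\widehat\chi=1$ if $k=1$. Lemma~\ref{lem:split} and Theorem~\ref{thm:beta} give
\[
\|\psi(T_m)e_m\|\le B_k^{\rr}/\beta_m\le\Gamma\beta_{m-1}\cdots\beta_{m-k+1}.
\]
Now $k-1$ Lanczos steps for $T_m$ and $e_m$ produce $W_{k-1}$ in reverse order. So \eqref{aux} gives $|\psi/\widehat\chi|\le1+\Gamma D/(2y)$, which is trivial if $k=1$. Furthermore,
\[
\widehat\chi(z)/\chi(z)=e_1^T(zI-W_k)^{-1}e_1,\qquad
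\psi(z)/\chi^{\rr}(z)=e_1^T(zI-T_k^{\rr})^{-1}e_1=1/(z-\zeta),
\]
where $|\zeta-\alpha_1^{\rr}|\le(\beta_1^{\rr})^2/y\le D^2/(4y)$ by the Schur complement formula. The quotient of these two expressions is $1+e_1^T(W_k-\zeta I)(zI-W_k)^{-1}e_1$. Since $\|W_k-\alpha_1^{\rr}I\|\le D$, its modulus is at most $(1+D/(2y))^2$. Multiplying by $\psi/\widehat\chi$ gives $|\chi^{\rr}/\chi|\le(1+\Gamma D/(2y))^3$, and \eqref{ratio} follows.

Let $\Theta(z)$ be the sum of $\arg(z-\omega)\in(0,\pi)$ over the zeros $\omega$ of $\chi$, minus the same sum for $\chi^{\rr}$. It is a harmonic conjugate of $\log|\chi/\chi^{\rr}|$ and tends to $0$ as $y\to\infty$. The gradient of a harmonic function at the center of a disk of radius $R$ is at most $2/R$ times the maximal modulus of the function on the disk. With $R=y/2$, \eqref{ratio} gives $|\partial_y\Theta|\le(12/y)\log(1+\Gamma D/y)$. Put $y_0=\delta/(8k)$ and $X=\Gamma D/y_0$. Then $1\le X\le(2\Gamma)^3$, because $k\le D/\delta\le\Gamma$. For all real $x$ we obtain
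\[
|\Theta(x+{\rm i}y_0)|\le12\int_0^X\frac{\log(1+t)}{t}\,dt\le24+6\log^2X\le24+54\log^2(2\Gamma).
\]

It remains to pass to the real axis. The two counts agree unless $x\in[\lambda_i,\lambda_{i+1})$ for some $i$. Write $(\lambda_i,\lambda_{i+1})=(\mu-h,\mu+h)$. If $U$ has orthonormal columns, $J$ is symmetric and $AU-UJ$ has rank $r$, then $J$ has at most $r$ eigenvalues in this gap. Otherwise some unit vector $g$ in the span of their eigenvectors would satisfy $AUg=UJg$, and thus $\|(A-\mu I)Ug\|<h$. So the gap contains at most one zero of $\chi^{\rr}$ and two of $\chi$. It therefore contains a point $x'$ at distance at least $\delta/8$ from all $2k$ zeros.

At $x'+{\rm i}y_0$, each argument is within $1/k$ of $\pi$ if $\omega>x'$, and within $1/k$ of $0$ if $\omega<x'$. Hence
\[
\pi\,|N(T_k^{\rr},x')-N(W_k,x')|\le26+54\log^2(2\Gamma).
\]
Moving from $x'$ to $x$ changes the difference of the counts by at most $2$.
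\end{proof}

If $\Gamma$ is polynomial in $n$, the two counts differ by $\mathcal O(\log^2n)$, however large $k\le m$ is. To this accuracy, the coefficients computed after step $m$ have no influence on the distribution of the secondary Ritz values.

\section{Reflection of the convergence curve}\label{sec:cg}
Let $A$ be hpd and put $d_j=A^{1/2}(x_*-x_j)$. Then $\|d_j\|=\eps_j$, and these numbers decrease strictly to $\eps_n=0$. For $j<n$, $d_j$ is a multiple of $A^{-1/2}v_{j+1}$. We have
\[
d_j=P_j(A)d_0\perp AK_j(A,d_0),
\]
where the CG polynomial $P_j(t)=\det(I-tT_j^{-1})$ has degree $j$. In particular, $d_i^Td_j=\eps_j^2$ for $i\le j$. The restarted method satisfies
\[
\eps_{m,k}=\min\{\|Q(A)d_m\|:\deg Q\le k,\ Q(0)=1\}.
\]

\begin{theorem}\label{thm:cg}
If $A$ is hpd and $1\le k\le m$, then
\[
1\;\le\;\frac{\eps_{m,k}\,\eps_{m-k}}{\eps_m^2}\;\le\;\sqrt{1+2\Gamma_A^2}\;\le\;2\Gamma_A .
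\]
\end{theorem}
\begin{proof}
Let $\deg Q\le k$. The polynomial $QP_{m-k}-Q(0)P_m$ has degree at most $m$ and vanishes at $0$. Hence
\begin{equation}\label{dual}
d_{m-k}^TQ(A)d_m=Q(0)\,\eps_m^2 ,
\end{equation}
and the lower bound follows from the Cauchy--Schwarz inequality.

For the upper bound we use Lemma~\ref{lem:key} with
\[
M=A,\quad c=d_0/\eps_0,\quad w=d_m/\eps_m,\quad P=(\eps_0/\eps_m)P_m,\quad y=d_{m-k}-d_m .
\]
Here $\Gamma(c)=\Gamma_A$, $y\perp w$ and $y^Td_0=\|y\|^2=\eps_{m-k}^2-\eps_m^2>0$. The matrix $AP[A,t]$ is a sum of terms $A^j\phi_j(t)$ with $1\le j\le m$ and $\deg\phi_j\le m-j$. Since $y\perp A^jc$ for $1\le j\le m-k$, the polynomial $q(t)=y^TAP[A,t]c$ has degree at most $k-1$. Also,
\[
q(0)=y^T(w-P(0)c)=-\|y\|^2/\eps_m .
\]
So $Q(t)=(1-t/\lambda_n)\,q(t)/q(0)$ is admissible. As $\|I-A/\lambda_n\|=D/\lambda_n$, the lemma gives
\[
\eps_{m,k}\le\frac{D}{\lambda_n}\cdot\frac{\eps_m^2}{\|y\|^2}\,\|q(A)w\|\le\frac{\sqrt2\,\Gamma_A\,\eps_m^2}{\|y\|}.
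\]
Thus $\eps_{m,k}^2(\eps_{m-k}^2-\eps_m^2)\le2\Gamma_A^2\eps_m^4$. Adding $\eps_{m,k}^2\eps_m^2\le\eps_m^4$ completes the proof.
\end{proof}

Since $\eps_{m+k}\le\eps_{m,k}$, we also learn something about CG without restarts: its convergence curve is log-concave up to the same factor.

\begin{corollary}\label{cor:concave}
If $A$ is hpd and $1\le k\le m$, then $\eps_{m+k}\,\eps_{m-k}\le2\Gamma_A\,\eps_m^2$.
\end{corollary}

At $k=m$ the reflection has used up the whole history. For larger $k$ the secondary process may terminate by accident (see section~\ref{sec:examples}), so some assumption is needed. For a random right hand side, the restarted method continues where the primary one was interrupted.

\begin{theorem}\label{thm:random}
Let $A$ be real symmetric positive definite with simple eigenvalues, and let $b$ be a standard Gaussian vector. Fix $m$ and $\eta\in(0,1)$, and put $C=12\,n^{9/2}\kappa^{3/2}D/(\delta\eta^2)$. With probability at least $1-\eta$ we have, for all $k=1,\ldots,n-1$,
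\[
C^{-1}\mathcal R_k\le\frac{\eps_{m,k}}{\eps_m}\le C\,\mathcal R_k,\qquad
\mathcal R_k=\begin{cases}\eps_m/\eps_{m-k}&\mbox{if }k\le m,\\ \eps_k/\eps_0&\mbox{if }k\ge m.\end{cases}
\]
\end{theorem}
\begin{proof}
A component of $b/\|b\|$ has modulus at most $t$ with probability at most $t\sqrt n$; see \cite{Dixon}. So $\Gamma\le2n^{3/2}D/(\delta\eta)$ with probability at least $1-\eta/2$. Then $2\Gamma_A\le C$, and Theorem~\ref{thm:cg} covers $k\le m$. The upper bound for $k\ge m$ follows by taking $Q=P_k$, since $|P_k(\lambda_i)|\le\eps_k/|(d_0)_i|\le\Gamma_A\eps_k/\eps_0$.

For the lower bound let $w=d_m/\eps_m$, and let $\Pi$ be the orthogonal projector onto $AK_m(A,d_0)$. Put $\zeta=\eta/(2n^2)$. We claim that with probability at least $1-\eta/2$,
\begin{equation}\label{anti}
|\Pi_{ij}w_j|\le(2/\zeta)\,|w_i|\quad\mbox{for all }i\ne j .
\end{equation}
Fix $i\neq j$ and all components of $b$ except $b_j$. Consider $F=P_m(\lambda_i)$ as a function of $\xi=b_j^2/\lambda_j$. The polynomial $P_m$ is determined by $P_m(0)=1$ and
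\[
\sum_{l=1}^n(d_0)_l^2\,\lambda_l^{\,r}P_m(\lambda_l)=0,\qquad r=1,\ldots,m .
\]
Differentiating these equations shows that $\dot P=\xi\,\partial P_m/\partial\xi$ satisfies $\dot P(A)d_0=-(d_m)_j\Pi e_j$. So the inequality in \eqref{anti} reads $|\xi F'|\le(2/\zeta)|F|$.

The variable $\xi$ enters the equations through a term of rank one. By Cramer's rule, $F=(a_0+a_1\xi)/(a_2+a_3\xi)$, where the denominator is a Gram determinant and so $a_2,a_3\ge0$. Therefore $|\xi F'|\le(1+1/\zeta)|F|$ unless $|a_0+a_1\xi|<\zeta|a_1\xi|$. The latter confines $\log|b_j|$ to an interval of length at most ${\rm artanh}\,\zeta\le2\zeta$. The density of $\log|b_j|$ is below $1/2$, so this has probability at most $\zeta$. Summing over all pairs proves the claim.

Assume \eqref{anti} and put $g=\Pi Aw/(w^TAw)$. For $x$ in the range of $\Pi$, the vector $Ax$ lies in this range up to a multiple of $Aw$. Taking the inner product with $w$ shows that the multiple is $g^Tx$. Thus $(I-\Pi)A\Pi=(I-\Pi)Aw\,g^T$, and subtracting the transpose gives
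\[
A\Pi-\Pi A=Aw\,g^T-g\,w^TA .
\]
Since $\Pi w=0$, we have $g=\Pi(A-\lambda_iI)w/(w^TAw)$ for every $i$. Hence $\|g\|\le D/\lambda_1$ and, by \eqref{anti}, $|g_i|\le2nD|w_i|/(\zeta\lambda_1)$. Using $\sum_{j\ne i}\Pi_{ij}^2=\Pi_{ii}(1-\Pi_{ii})$ we get
\[
\delta_i\sqrt{\Pi_{ii}(1-\Pi_{ii})}\le\|(A\Pi-\Pi A)e_i\|\le\lambda_n\bigl(|g_i|+\|g\|\,|w_i|\bigr)\le3n\kappa D|w_i|/\zeta .
\]
The range of $\Pi$ contains $A^{1/2}b$, so $\Pi_{ii}\ge b_i^2/(\kappa\|b\|^2)$. With the bound on $\Gamma$ it follows that
\[
\sqrt{1-\Pi_{ii}}\le3n\kappa^{3/2}\,\Gamma\,|w_i|/\zeta\le C|w_i| .
\]
For $k\ge m$ we have $\Pi d_k=0$, and hence $|(d_k)_i|\le\eps_k\sqrt{1-\Pi_{ii}}\le C(\eps_k/\eps_m)|(d_m)_i|$ for all $i$. If $Q$ is the polynomial attaining $\eps_{m,k}$, then
\[
\eps_k^2=d_0^TQ(A)d_k\le\eps_0\|Q(A)d_k\|\le C\,\eps_0\,(\eps_k/\eps_m)\,\eps_{m,k},
\]
which is the lower bound.
\end{proof}

If the primary coefficients behave monotonically, we can do without gaps and components, and the reversal becomes visible in the Lanczos vectors themselves. We call the primary process \emph{nested} if there are real numbers $\mu_1,\ldots,\mu_n$ such that $\alpha_j=(\mu_{j-1}+\mu_j)/2$ for $j\ge2$ and the intervals $I_j=[\mu_j-2\beta_j,\mu_j+2\beta_j]$ satisfy $I_1\supseteq\cdots\supseteq I_n$. This holds, for instance, if the $\alpha_j$ are all equal and the $\beta_j$ do not increase.

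\begin{theorem}\label{thm:nested}
Let $A$ be hermitian, let the primary process be nested, and let $1\le k\le m$. Then
\[
v_{m+1-k}^Tv_{k+1}^{\rr}\ge1/\sqrt3 .
\]
If $A$ is hpd, then also $\eps_{m,k}\,\eps_{m-k}\le\sqrt{1+2\kappa}\;\eps_m^2$.
\end{theorem}
\begin{proof}
Define polynomials by $q_{m+1}=0$, $q_m=1$ and
\[
\beta_{i-1}q_{i-1}=(t-\alpha_i)q_i-\beta_iq_{i+1},\qquad i=m,\ldots,2 .
\]
Then $\deg q_i=m-i$ and $q_i(T_m)e_m=e_i$. Put $j=m+1-k$. By Lemma~\ref{lem:split},
\begin{equation}\label{member}
v_j+\gamma v_{m+1}+V_+y\in K_{k+1}(A,v_{m+1})\quad\mbox{for all real }\gamma,\qquad y=\frac{\beta_{m+1}}{\beta_m}\,q_j(T_+)e_1 .
\end{equation}
We show that $\|y\|^2\le2$, for which we may assume $m<n-1$.

Let $I_{m+1}=[l,r]$. Nestedness gives $\alpha_i-l\ge\beta_{i-1}+\beta_i$ for $i\ge m+2$. So for all real vectors $x$,
\[
x^T(T_+-lI)x\ge\beta_{m+1}x_1^2+\sum_{i=1}^{n-m-2}\beta_{m+1+i}(x_i+x_{i+1})^2 .
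\]
Hence $T_+-lI$ is positive definite and $e_1^T(T_+-lI)^{-1}e_1\le1/\beta_{m+1}$. The same holds for $rI-T_+$. Put $\Delta_i(t)=\beta_i^2-(t-\mu_i)^2/4$. Since $\beta_{m+1}/\Delta_{m+1}(t)=1/(t-l)+1/(r-t)$, we obtain
\begin{equation}\label{Delta}
e_1^T\Delta_{m+1}(T_+)^{-1}e_1\le2/\beta_{m+1}^2 .
\end{equation}

Now let $t\in(l,r)$. Then $4\Delta_i(t)$ is the product of the distances from $t$ to the endpoints of $I_i$ for $i\le m+1$, so $0<\Delta_{m+1}\le\cdots\le\Delta_1$. For $i\le m$ put
\[
S_i=q_i^2+\frac{\bigl(\beta_iq_{i+1}-\frac{t-\mu_i}2q_i\bigr)^2}{\Delta_i}
=q_{i+1}^2+\frac{\bigl(\beta_iq_i-\frac{t-\mu_i}2q_{i+1}\bigr)^2}{\Delta_i};
\]
expanding the squares shows that the two forms agree. The recurrence can be written as
\[
\beta_{i-1}q_{i-1}-\tfrac{t-\mu_{i-1}}2q_i=-\bigl(\beta_iq_{i+1}-\tfrac{t-\mu_i}2q_i\bigr).
\]
Comparing the second form of $S_{i-1}$ with the first form of $S_i$ gives $S_{i-1}\le S_i$. Thus $q_j^2\le S_j\le S_m=\beta_m^2/\Delta_m\le\beta_m^2/\Delta_{m+1}$ on $(l,r)$, and \eqref{Delta} yields $\|y\|^2\le2$.

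The vector $v_j$ is orthogonal to $K_k(A,v_{m+1})$. So the positive number $v_j^Tv_{k+1}^{\rr}$ is the length of its projection onto $K_{k+1}(A,v_{m+1})$. By \eqref{member} with $\gamma=0$, this length is at least $(1+\|y\|^2)^{-1/2}\ge1/\sqrt3$.

If $A$ is hpd, we choose $\gamma$ such that $h=\gamma v_{m+1}+V_+y$ equals $AV_+T_+^{-1}y$. Then $v_j^TA^{-1}h=0$ and $h^TA^{-1}h=y^TT_+^{-1}y\le2/\lambda_1$, whereas $v_j^TA^{-1}v_j\ge1/\lambda_n$. Write $v_j+h=Q(A)v_{m+1}$ with $\deg Q\le k$. The vectors $d_{m-k}$ and $Q(A)d_m$ are nonzero multiples of $A^{-1/2}v_j$ and $A^{-1/2}(v_j+h)$. The squared cosine of their angle is therefore at least $1/(1+2\kappa)$. By \eqref{dual}, this means $\eps_{m-k}\|Q(A)d_m\|\le\sqrt{1+2\kappa}\,|Q(0)|\,\eps_m^2$, and we take the polynomial $Q/Q(0)$.
\end{proof}

\section{Accuracy of the error bounds}\label{sec:bounds}
We recall the setting of \cite{FKLR}. Let $A$ be hpd, let $0<a\le\lambda_1$, and let
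\[
f(t)=\sum_{i=1}^p\frac{\omega_i}{t-\sigma_i},\qquad\omega_i>0,\quad\sigma_i\le0 .
\]
The $m$-th CG residual for $(A-\sigma_iI)x=b$ is $\rho_m^{(i)}v_{m+1}$, where the sign of $\rho_m^{(i)}$ does not depend on $i$. Let $\nu$ be the spectral measure of $A$ and $v_{m+1}$. The $2$-norm $E$ of the error of the $m$-th Lanczos approximation to $f(A)b$ then satisfies
\[
E^2=\sum_{i,j=1}^p\int h_ih_j\,d\nu,\qquad h_i(t)=\frac{\omega_i|\rho_m^{(i)}|}{t-\sigma_i}.
\]
Replacing the integrals by the $k$-point Gauss rule for $\nu$ gives a lower bound $\ell^2$. The $k$-point Gauss--Radau rule with one node at $a$ gives an upper bound $u^2$. Both rules are computed from $T_k^{\rr}$.

Let $\eps_j^{(i)}$ be the CG errors for the $i$-th shifted system, measured in its energy norm. We describe the progress in the $k$ steps \emph{before} step $m$ by
\[
R_k=\sum_{i=1}^p\theta_i\biggl(\frac{\eps_m^{(i)}}{\eps_{m-k}^{(i)}}\biggr)^2,\qquad
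\theta_i=\frac1{E^2}\sum_{j=1}^p\int h_ih_j\,d\nu .
\]
The weights $\theta_i$ are the shares of the poles in $E^2$. They are positive and sum to one.

\begin{theorem}\label{thm:bounds}
In this setting let $1\le k\le m$, $\hat\kappa=\lambda_n/a$ and $C=24\,k\,\hat\kappa^3\,\Gamma^2$. Then
\[
R_k\le1-\frac{\ell^2}{E^2}\le C\,R_k,\qquad
\frac{\lambda_1-a}{a+\max_i|\sigma_i|}\,R_{k-1}\le\frac{u^2}{E^2}-1\le C\,R_{k-1}.
\]
\end{theorem}
\begin{proof}
For $s\ge0$ put $L(s)=\int(t+s)^{-1}d\nu(t)$. Let $\psi$ be the orthogonal polynomial of degree $k-1$ for $(t-a)\,d\nu$. Hermite interpolation at the nodes shows that the Gauss rule falls short of $L(s)$ by $G(s)$ and the Gauss--Radau rule exceeds it by $H(s)$, where
\[
G(s)=\int\frac{\chi^{\rr}(t)^2}{\chi^{\rr}(-s)^2}\,\frac{d\nu(t)}{t+s},\qquad
H(s)=\frac1{a+s}\int\frac{\psi(t)^2}{\psi(-s)^2}\,\frac{(t-a)\,d\nu(t)}{t+s}.
\]
By orthogonality, $\chi^{\rr}/\chi^{\rr}(-s)$ and $\psi/\psi(-s)$ minimize these integrals among the polynomials with value $1$ at $-s$ and degree at most $k$ and $k-1$, respectively. Let $\varphi_k(s)$ be the ratio $\eps_{m,k}^2/\eps_m^2$ for the matrix $A+sI$, with $\varphi_0=1$. Then
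\begin{equation}\label{GH}
\frac{G(s)}{L(s)}=\varphi_k(s),\qquad
\frac{\lambda_1-a}{a+s}\,\varphi_{k-1}(s)\le\frac{H(s)}{L(s)}\le\hat\kappa\,\varphi_{k-1}(s).
\end{equation}
The shift leaves $\Gamma$ unchanged and does not increase $\kappa$. Theorem~\ref{thm:cg} therefore gives
\begin{equation}\label{phi}
R_j\le\sum_{i=1}^p\theta_i\,\varphi_j(-\sigma_i)\le4\kappa\Gamma^2R_j,\qquad j=0,\ldots,m .
\end{equation}

Next, $\varphi_k$ is nonincreasing in $s$. To see this, let $J_1$ be the tridiagonal matrix of the secondary process run to termination, and let $J_i$ be its trailing block starting at row $i$. Orthogonality gives $G(s)=B_k^{\rr}\,e_{k+1}^T(J_1+sI)^{-1}e_1/\chi^{\rr}(-s)$. By Cramer's rule,
\[
\varphi_k(s)=\frac{(B_k^{\rr})^2}{\det(T_k^{\rr}+sI)}\prod_{i=2}^{k+1}e_1^T(J_i+sI)^{-1}e_1 ,
\]
and all factors are positive and decreasing.

Fix $i,j$, and let $s\le s'$ be the numbers $-\sigma_i,-\sigma_j$ in increasing order. The relative errors of the two rules for $h_ih_j$ are $G[s,s']/L[s,s']$ and $H[s,s']/L[s,s']$. Clearly,
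\[
\frac{L(s)}{\lambda_n+s'}\le-L[s,s']\le\frac{L(s)}{a+s'} .
\]
For a product $F(s)=\prod_{l=1}^N(t_l+s)^{-1}$ with all $t_l\ge a$, we have $F(s')/F(s)=\prod_l\bigl(1-\frac{s'-s}{t_l+s'}\bigr)$, and hence
\[
\frac{F(s)}{t_1+s'}\le-F[s,s']\le\frac{N\,F(s)}{a+s'} .
\]
The function $G$ is a nonnegative combination of such products with $N=2k+1$. So is $H$, with $N=2k$ and $t_1=a$. Together with \eqref{GH} this yields
\[
\varphi_k(s)\le\frac{G[s,s']}{L[s,s']}\le(2k+1)\hat\kappa\,\varphi_k(s),\qquad
\frac{\lambda_1-a}{a+s}\,\varphi_{k-1}(s)\le\frac{H[s,s']}{L[s,s']}\le2k\hat\kappa^2\varphi_{k-1}(s),
\]
where the very first inequality comes from $G(s')\le\varphi_k(s)L(s')$, and by continuity if $s=s'$.

By monotonicity, $\varphi_k(s)$ lies between $\varphi_k(-\sigma_i)$ and $\varphi_k(-\sigma_i)+\varphi_k(-\sigma_j)$, and likewise for $\varphi_{k-1}$. We multiply by $E^{-2}\int h_ih_j\,d\nu$, sum over $i$ and $j$, and use \eqref{phi}. The resulting upper constants are $8(2k+1)\hat\kappa\kappa\Gamma^2$ and $16k\hat\kappa^2\kappa\Gamma^2$, and both are at most $C$.
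\end{proof}

The first inequality of the theorem involves no constant. For every hpd linear system and $k\le m$ it reads
\[
\ell^2\le\Bigl(1-\frac{\eps_m^2}{\eps_{m-k}^2}\Bigr)\,\|x_*-x_m\|^2 .
\]
So if CG has nearly stagnated in the last $k$ steps, the lower bound is poor, however fast CG converges in the $k$ steps spent on computing it.

\section{Comparison with existing results}\label{sec:comparison}
The bounds $\ell$ and $u$ and the restart recovery are from \cite{FKLR}; Frommer and Schweitzer \cite{FS} extended them to Stieltjes functions. The orthogonal polynomials of the secondary process are the \emph{induced} polynomials of Gautschi and Li \cite{GL}, who give an algorithm for their recurrence coefficients and closed forms for Chebyshev measures.

The closest earlier results compare complete restart cycles of equal length. Forsythe \cite{Forsythe} showed that a cycle of restarted CG never reduces the error by a larger factor than the previous cycle. Vecharynski and Langou \cite[Theorem~5]{VL} proved this for restarted GMRES with normal matrices, and Faber, Liesen and Tich\'y \cite[Theorem~3.3]{FLT} proved the analogue for the Arnoldi projection. For $k=m$, our lower bounds in Theorems~\ref{thm:beta} and~\ref{thm:cg} are results of this kind, and we use the same Cauchy--Schwarz argument. Equality for $k=m=n-1$ is also classical. The recent resolution of Forsythe's conjecture \cite{CST} concerns the directions of the residuals at the ends of the cycles as the number of restarts tends to infinity. What we add are matching upper bounds, which locate the whole curve inside the second cycle. We are not aware of earlier versions of these, or of Theorems~\ref{thm:ritz}, \ref{thm:random}, \ref{thm:nested} and~\ref{thm:bounds}.

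Beckermann and Kuijlaars \cite{BK1,BK2} describe superlinear convergence by a decreasing family of sets, also for right hand sides with exponentially varying components. Their picture motivated both \eqref{law} and our notion of a nested process. Their results are $n$-th root asymptotics for sequences of matrices with a limiting eigenvalue distribution. Beckermann and Helart \cite{BH} obtain a log-concave \emph{upper bound} for a single matrix, for a class of eigenvalue distributions. Corollary~\ref{cor:concave} is a statement on the \emph{actual} errors of any single system. Some dependence on the data cannot be avoided there, since every strictly decreasing error curve occurs for some system \cite{Meurant}.

Two of our proofs adapt classical ideas. Theorem~\ref{thm:ritz} is a discrepancy estimate of Erd\H{o}s--Tur\'an type; a squared logarithm also appears in Blatt's theorem \cite{Blatt}. The monotonicity of the $S_i$ in the proof of Theorem~\ref{thm:nested} is a discrete form of Sonin's argument \cite[\S7.31]{Szego}.

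Finally, we compare $\ell$ for a linear system with the familiar lower bound $\|x_{m+k}-x_m\|$, which uses the same $k$ additional iterations. Let $m+k\le n$. We have $x_{m+k}-x_m\in\vartheta b+AK_{m+k-1}(A,b)$ with $\vartheta=P_m'(0)-P_{m+k}'(0)={\rm tr}\,T_{m+k}^{-1}-{\rm tr}\,T_m^{-1}$, and $0\le\vartheta\le k/\lambda_1$ by interlacing. Hence $E^2-\|x_{m+k}-x_m\|^2=\|x_*-x_{m+k}\|^2+2\vartheta\eps_{m+k}^2$, and
\begin{equation}\label{difference}
0\le1-\frac{\|x_{m+k}-x_m\|^2}{E^2}\le(2k+1)\,\kappa\,\frac{\eps_{m+k}^2}{\eps_m^2}.
\end{equation}
So this bound profits from the progress after step $m$, while $\ell$ is limited by the progress before it.

\section{Examples}\label{sec:examples}
All three examples are worked out analytically.

Our first example shows the size of the effect. Let the $\lambda_i$ be equidistant in a fixed interval $[\lambda_1,\lambda_n]\subset(0,\infty)$, and let all $b_i$ be equal. Then $\Gamma=(n-1)\sqrt n$. The Lanczos polynomials are the discrete Chebyshev polynomials \cite[\S2.8]{Szego}, for which
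\[
\alpha_j=\frac{\lambda_1+\lambda_n}2,\qquad\beta_j^2=\frac{D^2}{(n-1)^2}\cdot\frac{j^2(n^2-j^2)}{4(4j^2-1)} .
\]
The $\beta_j$ decrease, so the process is nested. For every $n$ and all $k\le m$, the secondary vector $v_{k+1}^{\rr}$ thus has at least a third of its squared length in the direction of $v_{m+1-k}$.

The ratio of the residual norms at steps $j$ and $j-1$ is $\beta_je_j^TT_j^{-1}e_j$. If $n\to\infty$ and $j/n\to\tau\in(0,1)$, each trailing block of $T_j$ of fixed size tends to a Toeplitz matrix with off-diagonal entries $D\sqrt{1-\tau^2}/4$. Approximating $1/t$ by polynomials on $[\lambda_1,\lambda_n]$, we see that the ratio tends to its Toeplitz value $e^{-\gamma(\tau)}$, where
\[
\gamma(\tau)={\rm arcosh}\,\frac{\kappa+1}{(\kappa-1)\sqrt{1-\tau^2}}
\]
is strictly increasing; compare \cite{BK1}. Now let $m/n\to\tau$ and $k/n\to s$ with $0<s<\min\{\tau,1-\tau\}$. By bounded convergence and Theorem~\ref{thm:cg},
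\[
\frac1n\log\frac{\eps_0}{\eps_k}\to\int_0^{s}\gamma,\qquad
\frac1n\log\frac{\eps_m}{\eps_{m,k}}\to\int_{\tau-s}^{\tau}\gamma,\qquad
\frac1n\log\frac{\eps_m}{\eps_{m+k}}\to\int_\tau^{\tau+s}\gamma .
\]
The three limits are strictly increasing from left to right. So the restarted method is exponentially faster than a fresh start and exponentially slower than the uninterrupted iteration. By Theorem~\ref{thm:bounds} and \eqref{difference}, the relative error of $\ell$ exceeds that of $\|x_{m+k}-x_m\|$ by a factor exponential in $n$.

The second example shows that $\Gamma_A$ has the right dependence on both gaps and components. For $0<\delta,\eta\le1/2$ let
\[
A={\rm diag}(1,\,1+\delta,\,3-\delta,\,3),\qquad b=(1,\eta,\eta,1)^T ,
\]
so that $\Gamma_A\le5/(\delta\eta)$. By symmetry all $\alpha_j$ equal $2$. The first CG step, and the first step after a restart, thus multiply the error by $I-A/2$. This gives $\eps_1\ge\eps_0/4$ and $\eps_{2,1}\ge\eps_2/4$. The polynomial $(1-t)(1-t/3)$ shows that $\eps_2\le\delta\eta\,\eps_0$. Hence
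\[
\frac{\eps_{2,1}\,\eps_1}{\eps_2^2}\ge\frac1{16\,\delta\eta}\ge\frac{\Gamma_A}{80},
\]
and the upper bound of Theorem~\ref{thm:cg} is attained up to an absolute constant.

For the last example let $A$ be an hpd tridiagonal Toeplitz matrix of order $n=2m+1$ with positive off-diagonal entries, and let $b=e_1$. The process is nested, and $v_{k+1}^{\rr}=(v_{m+1-k}+v_{m+1+k})/\sqrt2$ for $1\le k\le m$. So the constant $1/\sqrt3$ in Theorem~\ref{thm:nested} cannot be raised above $1/\sqrt2$. Moreover, $\eps_{m,m+1}=0<\eps_{m+1}$. The lower bound of Theorem~\ref{thm:random} for $k>m$ therefore cannot hold for every $b$.

\section{Conclusions}
The secondary Lanczos process depends symmetrically on the primary steps before and after its starting vector. Yet if $\Gamma$ is moderate, the earlier steps determine its first $m$ steps: the products of the off-diagonal coefficients up to a factor $\Gamma$, the Ritz value counts up to $\mathcal O(\log^2(2\Gamma))$, and the convergence of restarted CG up to a factor $2\Gamma_A$. The accuracy of the Gauss and Gauss--Radau error bounds is tied to the earlier steps in the same way. The factors are worst case ones, and the general results are informative only when the error varies by more than these factors. We have not treated rounding errors or the accumulation of the factors over many restarts, and the best constant in Theorem~\ref{thm:nested} remains open.

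\end{document}
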